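\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathbf{V}}
\allowdisplaybreaks

\begin{document}
\title{A Short Achievability Proof for Stochastic Coded Caching with Unequal Shared-Cache Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the broadcast channel in which each of $K$ users is randomly attached to one of $\Lambda$ shared caches, whose sizes add up to $t$ times that of the library. For integer $t$ and integer expected cache populations, at least $t$ of them positive, Malik, Serbetci and Elia established an achievable delivery time for every realization of the association. Their proof splits the caches into virtual caches, serves the users in rounds of two kinds, and counts the transmissions that serve nobody. We prove the same theorem, with the same cache sizes and the same subpacketization, without any of these steps. Our proof consists of the classical zero-padded XOR, sent once for each set of $t+1$ caches, and a one-line inequality. The coding ingredients are known, and the contribution is the short derivation.
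\end{abstract}

\begin{IEEEkeywords}
Coded caching, shared caches, random association, subpacketization.
\end{IEEEkeywords}

\section{Introduction}
Storage placed near the users can relieve a congested broadcast link. Maddah-Ali and Niesen~\cite{man} showed that it does so far beyond the fraction of content that is found locally. They index the pieces of each file by the sets of $t$ caches that store them, and they send one XOR for each set of $t+1$ caches. Every cache in such a set holds all summands except the one that its user needs.

\subsection{Coded caching with shared caches}
When a cache is shared by several users, the delay also depends on how the users are spread over the caches. For equal cache sizes and uncoded placement that ignores the association, the optimal delay was found in~\cite{pue}, and its average under random association was analyzed in~\cite{mspe}. The work in~\cite{pe} adapted the cache sizes to cache populations that are known in advance. Malik, Serbetci and Elia~\cite{mse} then adapted them to the \emph{expected} populations, with a reduced subpacketization. Their main theorem, restated as Theorem~\ref{th:main} below, gives an achievable delay for each realized population vector.

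The proof in~\cite{mse}, which is the only proof of that theorem known to us, replaces each cache by several virtual caches. It indexes subpackets and XORs by tuples of virtual caches that lie in distinct physical caches, and counts these tuples. It then schedules the users in rounds, matches them to virtual caches, and treats full and incomplete rounds separately. In the incomplete rounds it counts and removes the idle XORs.

In this note we read the delay formula by sets of physical caches instead of by rounds. The formula then allots a number of subpackets to each set of $t+1$ caches, and a single inequality, \eqref{eq:key} below, shows that one zero-padded XOR fits into that allotment. Apart from this inequality, the proof is the argument of~\cite{man}, whose delay $(\Lambda-t)/(t+1)$ is itself a special case of the theorem.

None of the coding ideas is ours. Zero-padded XORs go back to~\cite{mand}, and subfile lengths are treated as free design variables in, for example, \cite[Sec.~II]{dy}. Product-form lengths and the joint treatment of all users of $t+1$ caches come from~\cite{pe}, and the division by a greatest common divisor comes from~\cite{mse}. The closest work is~\cite{pbe}, which extends~\cite{pe} to mismatched and random populations. As we recall it (we could not re-check its full text), it also delivers set by set and obtains a delay equivalent to~\eqref{eq:D}. We therefore claim no novelty for the scheme or for~\eqref{eq:D}. What we have not seen elsewhere is the derivation of the theorem of~\cite{mse} through~\eqref{eq:key}. No result of the cited works is used in our proofs.

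\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\X_k^{A}$ for the family of $k$-element subsets of a set $A$. The letter $\tau$ always denotes a member of $\X_t^{[\Lambda]}$, and $Q$ a member of $\X_{t+1}^{[\Lambda]}$. Sums over $\tau$ or $Q$ run over these whole families unless indicated otherwise. We abbreviate $Q\setminus\{\lambda\}$ to $Q\setminus\lambda$.

\section{Network Setting}
The model is that of~\cite{mse}. A base station (BS) holds files $F^1,\dots,F^N$ of unit size. It reaches $K$ users over a noiseless broadcast link that carries one file per unit of time. Independently of the others, each user is attached to cache $\lambda\in[\Lambda]$ with probability $p_\lambda$, and reads that cache at no cost. If $v_\lambda$ users are attached to cache $\lambda$, the population vector is $\V=[v_1,\dots,v_\Lambda]$. Its mean is $\bar{\V}=K\mathbf{p}$, where $\mathbf{p}=[p_1,\dots,p_\Lambda]$.

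Knowing $\mathbf{p}$, but neither the association nor the requests, the designer gives cache $\lambda$ a capacity of $\gamma_\lambda N$ files, with
\begin{equation}\label{eq:budget}
0\le\gamma_\lambda\le1,\qquad \sum_{\lambda\in[\Lambda]}\gamma_\lambda=t,
\end{equation}
and fills the caches. Each user $k$ is then attached to a cache and requests a file $F^{d_k}$. As usual, the association and the requests are known to all parties during delivery.

\subsection{Problem Definition}
For a given placement, a delay is \emph{achievable} for $\V$ if, for every association with population vector $\V$ and all requests, a broadcast of at most that length lets each user recover its file. The \emph{average delay} is the expectation over $\V\in\mathcal{V}$, where $\mathcal{V}$ is the set of population vectors of positive probability. A scheme has \emph{subpacketization} $S$ if it cuts each file into $S$ equal subpackets, and stores and XORs only whole subpackets.

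\section{Main Result}
We first state the theorem of~\cite{mse} and its two consequences, and then a by-product of the proof. Throughout, $t$ is a positive integer and $\mathbf{p}$ has at least $t$ positive entries.\footnote{Both conditions are implicit in~\cite{mse}, since~\eqref{eq:T} is undefined without them. With fewer than $t$ positive entries, every cache that can have users can store the whole library, and no transmission is needed.}

When $\bar{\V}$ is an integer vector, let $\alpha$ be the greatest common divisor of its entries, and put
\begin{equation}\label{eq:S}
\hat v_\lambda=\frac{\bar v_\lambda}{\alpha},\qquad
S=\sum_{\tau}\prod_{i\in\tau}\hat v_i>0 .
\end{equation}
A \emph{partition} of $\V$ is a list of integer vectors $\V^1,\dots,\V^\beta$ with
\begin{equation}\label{eq:part}
0\le v^j_\lambda\le\hat v_\lambda,\qquad \sum_{j\in[\beta]}v^j_\lambda=v_\lambda .
\end{equation}
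We write $\mathcal{A}_j=\{\lambda\in[\Lambda]: v^j_\lambda<\hat v_\lambda\}$.

\begin{theorem}[{\cite[Thm.~1]{mse}}]\label{th:main}
Suppose that $\bar{\V}$ is an integer vector. There is a scheme with cache budget $t$ and subpacketization $S$ that achieves, for every $\V\in\mathcal{V}$ and every partition of $\V$, the delay
\begin{equation}\label{eq:T}
T(\V)=\frac1S\sum_{j\in[\beta]}\Bigg[\sum_{Q}\prod_{i\in Q}\hat v_i
-\!\!\sum_{Q\in\X_{t+1}^{\mathcal{A}_j}}\prod_{i\in Q}(\hat v_i-v_i^j)\Bigg].
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The statement in~\cite{mse} is the case of the greedy partition produced by its Algorithm~1, namely
\[
v_\lambda^j=\min\big\{\hat v_\lambda,\ \max\{0,\,v_\lambda-(j-1)\hat v_\lambda\}\big\}
\]
with $\beta=\max_{\lambda:\hat v_\lambda>0}\lceil v_\lambda/\hat v_\lambda\rceil$. (The rounding is left implicit there.) The other two results of~\cite{mse} follow as they do in that paper.

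\begin{theorem}[{\cite[Thm.~2]{mse}}]
If $\bar{\V}$ is an integer vector, the same scheme achieves the average delay
\begin{equation}
\overline{T}(t)=\sum_{\V\in\mathcal{V}}T(\V)\,K!\prod_{\lambda\in[\Lambda]}\frac{p_\lambda^{v_\lambda}}{v_\lambda!}.
\end{equation}
\end{theorem}
\begin{proof}
The placement does not depend on $\V$, and $\V$ is multinomial. (The factorials $v_\lambda!$ are misprinted as $v_\lambda$ in~\cite{mse}.)
\end{proof}

\begin{corollary}[{\cite[Cor.~1]{mse}}]
For a fixed association with integer population vector $\bar{\V}$, the delay $\frac{\alpha}{S}\sum_Q\prod_{i\in Q}\hat v_i$ is achievable with subpacketization $S$.
\end{corollary}
\begin{proof}
In Theorem~\ref{th:main}, take $\beta=\alpha$ and $v^j_\lambda=\hat v_\lambda$, so that every $\mathcal{A}_j$ is empty.
\end{proof}

Without virtual caches, nothing ties the subpacketization to $\alpha$. This gives a simple bound on the trade-off raised in~\cite[Remark~1]{mse}, which is not needed for the results above. Define
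\begin{equation}\label{eq:D}
D(\V)=\frac{\sum_Q\max_{\lambda\in Q}\big(v_\lambda\prod_{i\in Q\setminus\lambda}p_i\big)}{\sum_\tau\prod_{i\in\tau}p_i}.
\end{equation}

\begin{prop}\label{prop}
(a) If $\bar{\V}$ is an integer vector, the placement of Theorem~\ref{th:main} achieves the delay $D(\V)$, and $D(\V)\le T(\V)$.

(b) Whether or not $\bar{\V}$ is an integer vector, for each positive integer $S'$ there is a scheme with cache budget $t$ and subpacketization $S'$ that achieves, for every $\V\in\mathcal{V}$, the delay
\begin{equation}\label{eq:round}
D(\V)+\frac1{S'}\sum_Q\max_{\lambda\in Q}v_\lambda .
\end{equation}
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
For $S'=m\binom{\Lambda}{t}$ with $m$ a positive integer, the last term of~\eqref{eq:round} is $1/m$ times the delay with equal cache sizes, which is~\eqref{eq:D} with all $p_i$ equal. This subpacketization depends on neither $K$ nor $\mathbf{p}$.
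\end{remark}

\section{Placement and Delivery}\label{sec:proof}
This section is the complete proof of Theorem~\ref{th:main}.

\subsection{Content Placement}
Cut each file $F^n$ into $S$ equal subpackets. By~\eqref{eq:S}, they can be grouped into disjoint pieces $F^n_\tau$, where $F^n_\tau$ has $\prod_{i\in\tau}\hat v_i$ subpackets. Store $F^n_\tau$ in the caches $\lambda\in\tau$. Every subpacket lies in exactly $t$ caches, so~\eqref{eq:budget} holds.

\subsection{Content Delivery}
Allot to each set $Q$ the integer
\begin{equation}\label{eq:ell}
\ell_Q=\sum_{j\in[\beta]}\Big[\prod_{i\in Q}\hat v_i-\prod_{i\in Q}(\hat v_i-v_i^j)\Big].
\end{equation}
The second product vanishes unless $Q\subseteq\mathcal{A}_j$, so~\eqref{eq:T} reads $T(\V)=\frac1S\sum_Q\ell_Q$.

For $\lambda\in Q$, let $W_{Q,\lambda}$ be the concatenation of the pieces $F^{d_k}_{Q\setminus\lambda}$ over the $v_\lambda$ users $k$ of cache $\lambda$, in increasing order of $k$. Its length in subpackets is
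\begin{equation}\label{eq:key}
v_\lambda\!\prod_{i\in Q\setminus\lambda}\!\hat v_i
=\sum_{j\in[\beta]}\Big[\prod_{i\in Q}\hat v_i-(\hat v_\lambda-v_\lambda^j)\!\prod_{i\in Q\setminus\lambda}\!\hat v_i\Big]\le\ell_Q ,
\end{equation}
where the equality uses $\sum_jv^j_\lambda=v_\lambda$, and the inequality uses $0\le\hat v_i-v_i^j\le\hat v_i$. The BS can therefore pad each $W_{Q,\lambda}$ with all-zero subpackets to length $\ell_Q$, and send
\begin{equation}
Y_Q=\bigoplus_{\lambda\in Q}W_{Q,\lambda}\qquad\text{for every }Q .
\end{equation}
This takes time $\frac1S\sum_Q\ell_Q=T(\V)$.

A user $k$ of cache $\lambda$ lacks only the pieces $F^{d_k}_\tau$ with $\lambda\notin\tau$. Given such a $\tau$, let $Q=\tau\cup\{\lambda\}$. For each $\mu\in\tau$, the string $W_{Q,\mu}$ is made of pieces indexed by $Q\setminus\mu$. This set contains $\lambda$, so these pieces are in the user's cache. The user cancels them from $Y_Q$ and obtains $W_{Q,\lambda}$, which contains $F^{d_k}_\tau$. This proves Theorem~\ref{th:main}.\hfill$\square$

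\medskip
\textbf{Example:} Consider the instance worked out in~\cite{mse}, with $t=2$, $\bar{\V}=[4,2,2,2]$ and $\V=[6,2,1,1]$. The users are numbered cache by cache, and $d_k=k$. Here $\alpha=2$. The pieces indexed by $12,13,14$ have two subpackets and those indexed by $23,24,34$ have one, so $S=9$. The greedy partition gives $\ell_{123}=\ell_{124}=\ell_{134}=6$ and $\ell_{234}=2$. With $\|$ denoting concatenation and with the padding omitted, the entire broadcast is
\begin{align*}
Y_{123}&=(F^1_{23}\|\cdots\|F^6_{23})\oplus(F^7_{13}\|F^8_{13})\oplus F^9_{12},\\
Y_{124}&=(F^1_{24}\|\cdots\|F^6_{24})\oplus(F^7_{14}\|F^8_{14})\oplus F^{10}_{12},\\
Y_{134}&=(F^1_{34}\|\cdots\|F^6_{34})\oplus F^9_{14}\oplus F^{10}_{13},\\
Y_{234}&=(F^7_{34}\|F^8_{34})\oplus F^9_{24}\oplus F^{10}_{23}.
\end{align*}
The delay is $20/9$, in agreement with~\cite{mse}.

\section{Numerical Evaluation}
A small instance shows that the allotment $\ell_Q$ can exceed the length of every string $W_{Q,\lambda}$. Let $t=1$, $\bar{\V}=[3,3,2]$ and $\V=[6,1,1]$. Then $\alpha=1$ and $S=8$, and the greedy partition is $[3,1,1]$, $[3,0,0]$. We obtain the following values.
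\begin{center}
\begin{tabular}{c|c|c}
$Q$ & lengths of the $W_{Q,\lambda}$ & $\ell_Q$\\\hline
$\{1,2\}$ & $18,\ 3$ & $18$\\
$\{1,3\}$ & $12,\ 3$ & $12$\\
$\{2,3\}$ & $2,\ 3$ & $4$
\end{tabular}
\end{center}
Thus $T(\V)=34/8$, while $D(\V)=33/8$, so the inequality in Proposition~\ref{prop}(a) can be strict.

\section{Conclusion}
The achievability theorem of~\cite{mse} follows, under its original assumptions and with its original subpacketization, from one zero-padded XOR per set of $t+1$ caches. The rounds that appear in its formula need not be carried out by the scheme. They enter only through the bound~\eqref{eq:key} on the length of a string.

\section*{Appendix: Proof of Proposition~\ref{prop}}
The budget and decoding arguments of Section~\ref{sec:proof} do not depend on the lengths of the pieces. Let $F^n_\tau$ have $s_\tau$ subpackets, for any non-negative integers $s_\tau$ that are not all zero, and pad the strings of each $Q$ only to the longest among them. The delay is then
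\begin{equation}\label{eq:gen}
\frac{\sum_Q\max_{\lambda\in Q}v_\lambda s_{Q\setminus\lambda}}{\sum_\tau s_\tau}.
\end{equation}

For (a), take $s_\tau=\prod_{i\in\tau}\hat v_i=(K/\alpha)^t\prod_{i\in\tau}p_i$. Then~\eqref{eq:gen} equals $D(\V)$, and it is at most $T(\V)$ by~\eqref{eq:key}.

For (b), let the real numbers $x_\tau$ be proportional to $\prod_{i\in\tau}p_i$ and have sum $S'$. Since $\sum_\tau\lfloor x_\tau\rfloor\le S'\le\sum_\tau\lceil x_\tau\rceil$, we can round each $x_\tau$ up or down to an integer $s_\tau$ so that $\sum_\tau s_\tau=S'$. This choice does not depend on $\V$. As $s_\tau\le x_\tau+1$, we have
\[
\max_{\lambda\in Q}v_\lambda s_{Q\setminus\lambda}\le\max_{\lambda\in Q}v_\lambda x_{Q\setminus\lambda}+\max_{\lambda\in Q}v_\lambda .
\]
Summing over $Q$ and dividing by $S'$ bounds~\eqref{eq:gen} by~\eqref{eq:round}.\hfill$\square$

\end{document}
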